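\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\Pk}{\mathrm{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\A}[1]{\textbf{A#1}}

\title{On the geometric ergodicity of Hamiltonian Monte Carlo for $\ell^m$ potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

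\begin{document}
\maketitle

\begin{abstract}
This paper studies Hamiltonian Monte Carlo (HMC) for convex potentials built from an $\ell^m$ norm, $1<m<2$, as in $\ell^m$ regression or bridge regression with more covariates than observations. We show that each number $T$ of leapfrog steps has a critical exponent $m_T$, which does not depend on the step size, the dimension or the data. The sampler is geometrically ergodic if $m>m_T$ and, for almost every design, it is not if $m<m_T$. For $m=3/2$ it is geometrically ergodic exactly when $T\le 2$, and $2-m_T\sim\log\log T/\log T$. Below the critical exponent, the distance to equilibrium after $n$ iterations is $\exp[-\{c+o(1)\}(\log n)^{1/(m-1)}]$, with an explicit constant $c$. Finally, for long trajectories, jittering the step size restores geometric ergodicity, whereas jittering the number of steps does not.
\end{abstract}

\section{Introduction}

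Hamiltonian Monte Carlo (HMC) \cite{duane,neal} samples a density $\pi\propto e^{-U}$ on $\R^d$, where $U$ is continuously differentiable. Its proposal is the end point of a numerical trajectory of the Hamiltonian $H(q,p)=U(q)+\norm{p}^2/2$. Given a step size $h>0$ and a number of steps $T\ge1$, the leapfrog trajectory started at $(q_0,p_0)=(q,p)$ is
\begin{equation}\label{eq:leap}
q_{k+1}=q_k+hp_k-\tfrac{h^2}{2}\nabla U(q_k),\qquad
p_{k+1}=p_k-\tfrac h2\{\nabla U(q_k)+\nabla U(q_{k+1})\}.
\end{equation}
Its energy error is $\Delta(q,p)=H(q_T,p_T)-H(q,p)$. Writing $\phi$ for the standard Gaussian density on $\R^d$, the HMC kernel and its mean acceptance probability are
\begin{align*}
\Pk_{h,T}(q,\mathsf A)&=\int \mathbf 1_{\mathsf A}(q_T)\min(1,e^{-\Delta(q,p)})\phi(p)\dd p+\{1-\bar\alpha(q)\}\mathbf 1_{\mathsf A}(q),\\
\bar\alpha(q)&=\int \min(1,e^{-\Delta(q,p)})\phi(p)\dd p .
\end{align*}
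This kernel leaves $\pi$ invariant. For $T=1$ it is the Metropolis adjusted Langevin algorithm (MALA).

Geometric ergodicity was obtained for MALA in \cite{rt-mala} and for HMC in \cite{lbbg}, under the condition that inward moves are accepted in the tails. Durmus, Moulines and Saksman \cite{dms} gave conditions on $U$ itself. They proved that if $U$ is homogeneous of degree $m\in(1,2)$ outside a ball, tends to infinity, has convex level sets and is $C^3$, then HMC is geometrically ergodic for \emph{every} $h$ and \emph{every} $T$. Their theorem allows perturbations of such functions, and conditions of the same kind are used for the No-U-Turn sampler in \cite{dgksv,gruffaz}. In the sub-quadratic case the argument requires
\begin{equation}\label{eq:decay}
\norm{D^kU(q)}\le C(1+\norm q)^{m-k},\qquad k=2,3 .
\end{equation}

The most familiar convex homogeneous function, $q\mapsto\sum_j|\ps{a_j}{q}|^m$, does not satisfy \eqref{eq:decay} when $d\ge2$. Smoothing each term does not help, because the Hessian does not decay along the hyperplanes $\ps{a_j}{q}=0$. This leads to the following question. \emph{Is HMC geometrically ergodic when the potential is built from an $\ell^m$ norm?}

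The answer depends on the number of leapfrog steps, and not on their size. Consider the strictly convex, real analytic potential with Lipschitz gradient
\begin{equation}\label{eq:example}
U(x,y)=(1+x^2)^{3/4}+\{1+(x+y)^2\}^{3/4},\qquad (x,y)\in\R^2 .
\end{equation}
For every $h>0$, we prove that HMC is geometrically ergodic for \eqref{eq:example} if $T\le2$, and is not if $T\ge3$. In general there is a universal critical exponent $m_T$, and below it we compute the rate of convergence. The potential may also contain a degenerate quadratic term, which covers bridge regression \cite{ff,psw} with more covariates than observations.

The closest earlier observation of the underlying mechanism that we know of is in \cite{dhn}. It shows that a leapfrog step across a kink of a ReLU potential produces an energy error of order $h$, whose sign depends on where the crossing occurs within the step. That work concerns the limit $h\to0$. Here $h$ is fixed, $U$ may be analytic, and the crossing competes with the loss of energy in the tails on which \cite{dms} relies.

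Section~\ref{sec:main} states the results. Section~\ref{sec:energy} gives an expansion of the energy error which is uniform on the phase space and may be useful elsewhere. The remaining proofs are in Section~\ref{sec:proofs}.

\subsection*{Notations}
We write $\norm\cdot$ for the Euclidean and operator norms, $\Leb$ for the Lebesgue measure and $x_+=\max(x,0)$. For $V\ge1$ and a signed measure $\mu$, set $\norm{\mu}_V=\sup_{|f|\le V}|\mu(f)|$; the case $V\equiv1$ is denoted by $\tv\cdot$. A kernel $\Pk$ is $V$-uniformly geometrically ergodic if $\norm{\Pk^n(q,\cdot)-\pi}_V\le CV(q)\varrho^n$ for some $\varrho<1$ and all $q,n$. Irreducibility, aperiodicity and small sets are as in \cite{mt}. Throughout,
\[
m\in(1,2),\qquad \beta=m-1,\qquad \varphi_\delta(x)=(\delta^2+x^2)^{m/2}\quad(\delta\ge0).
\]
The constants $c,C>0$ may change at each occurrence.

\section{Geometric ergodicity of HMC and its failure}\label{sec:main}

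We work with the following potentials.

\begin{assumption}[$m$]
There are a positive semi-definite matrix $\Sigma$, nonzero vectors $a_1,\dots,a_J\in\R^d$, and numbers $b_j\in\R$, $\delta_j\ge0$, such that
\[
U(q)=\ps{\Sigma q}{q}/2+W(q),\qquad W(q)=\sum_{j=1}^J\varphi_{\delta_j}(\ps{a_j}{q}-b_j).
\]
No nonzero element of $\sN=\ker\Sigma$ is orthogonal to all the $a_j$.
\end{assumption}

Such a potential is convex and nonnegative, and $U(q)\ge c\norm q^m-C$. Let $\Pi$ be the orthogonal projection onto $\sN$, and set $V_\sigma=e^{\sigma U}$ for $\sigma\in(0,1)$. The next assumption says that the integrator is stable and non-resonant for the quadratic term.

\begin{assumption}[$h,T$]
Each nonzero eigenvalue $\lambda$ of $\Sigma$ satisfies $h^2\lambda=2(1-\cos\theta)$ for some $\theta\in(0,\pi)$ such that $\sin(k\theta)\neq0$ for $k=1,\dots,T$.
\end{assumption}

If $\Sigma=0$, then \A2$(h,T)$ holds for all $h$ and $T$. In general it holds for all but finitely many $h$ with $h^2\norm\Sigma<4$.

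The critical exponents come from a function of one variable. Define $K(s)=k(k+1)-s$ for $s\in[k^2,(k+1)^2)$, $k=0,1,\dots$, and
\begin{equation}\label{eq:Fint}
F_{T,m}(y)=m(m-1)\int_0^{T^2}K(s)\,|y-s|^{m-2}\dd s,\qquad y\in\R .
\end{equation}
Integrating by parts on each interval $[k^2,(k+1)^2]$ gives
\begin{equation}\label{eq:Fsum}
F_{T,m}(y)=\varphi_0(y-T^2)-\varphi_0(y)+\sum_{k=1}^{T-1}2k\,\varphi_0'(y-k^2)+T\varphi_0'(y-T^2).
\end{equation}
In particular $F_{T,m}$ is continuous. Since $\int_0^{T^2}K=-T^2/2$,
\begin{equation}\label{eq:Finfty}
F_{T,m}(y)\sim-m(m-1)T^2|y|^{m-2}/2\qquad\text{as }|y|\to\infty .
\end{equation}

\begin{proposition}\label{prop:crit}
For each $T\ge1$ there is $m_T\in[1,2)$ such that $F_{T,m}<0$ on $\R$ if $m\in(m_T,2)$, and $\max F_{T,m}>0$ if $m\in(1,m_T)$. Moreover,
\begin{enumerate}[(i)]
\item $1=m_1<m_2<3/2<m_T$ for all $T\ge3$;
\item with $\mathrm G=\sum_{n\ge1}n^{-2}\sin(n\pi/3)$,
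\[
\lim_{T\to\infty}(2-m_T)\,T^{\,2-m_T}=\pi/(4\mathrm G)\approx0.774 .
\]
In particular $2-m_T\sim\log\log T/\log T$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{sec:p-crit}.
\end{proof}

The geometry of the target enters through one number. Set $W_0(q)=\sum_j|\ps{a_j}{q}|^m$ and $I(\xi)=\{j:\ps{a_j}{\xi}=0\}$, and define
\[
\Gamma=\max\Big\{\sum_{j\in I(\xi)}|\ps{a_j}{\Pi\nabla W_0(\xi)}|^m\;:\;\xi\in\sN,\ W_0(\xi)=1\Big\},
\]
with $\Gamma=0$ if $\sN=\{0\}$. This is the maximum of an upper semicontinuous function on a compact set. The condition $\Gamma>0$ means that, on $\sN$, the gradient flow of $W_0$ crosses one of the hyperplanes $a_j^\perp$ transversally.

\begin{theorem}\label{th:geo}
Assume \A1$(m)$, \A2$(h,T)$ and one of the following:
\begin{enumerate}[(a)]
\item $m>m_T$;
\item $\Gamma=0$, and $\Sigma$ is either zero or invertible.
\end{enumerate}
Then $\Pk_{h,T}$ is $V_\sigma$-uniformly geometrically ergodic for all $\sigma\in(0,1)$.
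\end{theorem}
\begin{proof}
See Section~\ref{sec:p-geo}.
\end{proof}

Since $m_1=1$, case (a) covers MALA for every $m\in(1,2)$. The converse uses a general position assumption, which is automatic when $\Sigma=0$.

\begin{assumption}
For all $\xi\in\sN\setminus\{0\}$, the projection $\Pi$ is injective on $\operatorname{span}\{a_j:j\in I(\xi)\}$.
\end{assumption}

\begin{theorem}\label{th:rate}
Assume \A1$(m)$, \A2$(h,T)$, \A3, $\Gamma>0$ and $m<m_T$. Set
\[
\kappa=(h^2/2)^m\,\Gamma\,\max F_{T,m}>0 .
\]
Then for Lebesgue-almost every $q\in\R^d$,
\[
\lim_{n\to\infty}\frac{\log\tv{\Pk_{h,T}^n(q,\cdot)-\pi}}{(\log n)^{1/(m-1)}}=-\kappa^{-1/(m-1)} .
\]
The corresponding upper bound on the limit superior holds for every $q$. In particular, $\Pk_{h,T}$ is not geometrically ergodic.
\end{theorem}
\begin{proof}
See Section~\ref{sec:p-rate}.
\end{proof}

The convergence is therefore faster than any power of $n$ and slower than any stretched exponential. Reducing $h$ improves the constant but not the form of the rate. The slow rate is caused by regions far in the tails, so the theorem makes no claim about a run of given length.

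We next check that the assumptions of Theorem~\ref{th:rate} describe the typical case.

\begin{proposition}\label{prop:ex}
\begin{enumerate}[(a)]
\item \emph{(Bridge regression.)} Let $1\le L\le d-2$ and
\[
U(q)=\norm{Xq-Y}^2/2+\sum_{i=1}^d\varphi_\delta(q_i).
\]
For almost every $X\in\R^{L\times d}$ and every $Y\in\R^L$, a translate of $U$ satisfies \A1$(m)$, \A3 and $\Gamma>0$.
\item \emph{($\ell^m$ regression.)} If $\Sigma=0$ and $J\ge d\ge2$, then $\Gamma>0$ for almost every $(a_1,\dots,a_J)$.
\item \emph{(Linear images of products.)} If $\Sigma=0$ and $(a_j)$ is a basis of $\R^d$, then $\Gamma=0$ if and only if this basis is orthogonal.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{sec:p-ex}.
\end{proof}

Using a mass matrix $M$ amounts to replacing $a_j$ by $M^{-1/2}a_j$. Hence, for the product density proportional to $\exp(-\sum_i|q_i|^m)$ with $m<m_T$, HMC is geometrically ergodic if and only if $M$ is diagonal. Proposition~\ref{prop:crit}-(i) and the two theorems also give the following statement, which applies to \eqref{eq:example} by Proposition~\ref{prop:ex}-(c).

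\begin{corollary}
Assume \A1$(3/2)$, \A2$(h,T)$, \A3 and $\Gamma>0$. Then $\Pk_{h,T}$ is geometrically ergodic if and only if $T\le2$.
\end{corollary}

Our last result concerns randomized versions of the sampler. Drawing $T$ or $h$ at random at each iteration is a standard protection against resonances \cite{mackenzie,neal}. For the present targets the two choices are not equivalent.

\begin{theorem}\label{th:rand}
Assume \A1$(m)$.
\begin{enumerate}[(a)]
\item Assume \A3 and $\Gamma>0$. There is $T_0$, depending only on $m$, such that if $T\ge T_0$ and \A2$(h,2T)$ holds, then no convex combination of $\Pk_{h,T},\Pk_{h,T+1},\dots,\Pk_{h,2T}$ is geometrically ergodic.
\item Let $0<h_-<h_+$ with $h_+^2\norm\Sigma<4$. There is $T_0$, depending only on $m$ and $h_+/h_-$, such that for all $T\ge T_0$ and $\sigma\in(0,1)$, the kernel
\[
\overline\Pk=\frac1{h_+-h_-}\int_{h_-}^{h_+}\Pk_{h,T}\dd h
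\]
is $V_\sigma$-uniformly geometrically ergodic.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:p-rand}.
\end{proof}

It is shown in \cite{glr} that a kernel with a random step size inherits a spectral gap from its fixed step size components. Part (b) does not follow from this. Under \A3 and $\Gamma>0$, and for $T$ large, Theorem~\ref{th:rate} applies to all but finitely many components of $\overline\Pk$. Each of them has its own traps, but no point is a trap for most of them.

We leave open the boundary case $m=m_T$, and the case $m<m_T$ when $\Sigma$ is singular and nonzero and either $\Gamma=0$ or \A3 fails. We also do not prove that $T\mapsto m_T$ is monotone.

\section{The energy error of the leapfrog integrator}\label{sec:energy}

Suppose for orientation that $\Sigma=0$ and $\norm q=R$ is large. The trajectory is then close to the free fall $q-(k^2h^2/2)\nabla U(q)$, whose length is of order $R^{m-1}$. Away from the hyperplanes it loses an energy of order $R^{3m-4}$, as in \cite{dms}. A crossing changes the energy by an amount of order $R^{m(m-1)}$. This is larger, since $m(m-1)-(3m-4)=(2-m)^2$. The sign of the change is that of $F_{T,m}$.

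To make this precise, define for $q\in\R^d$
\[
g=\nabla U(q),\qquad w=g-\Pi g,\qquad x_j=\ps{a_j}{q}-b_j,\qquad v_j=(h^2/2)\ps{a_j}{\Pi g}.
\]
Note that $\Pi g=\Pi\nabla W(q)$. With $\omega(x,v)=v^2(|x|+|v|)^{m-2}$, set
\[
\cF(q)=\sum_{j=1}^J|v_j|^mF_{T,m}(x_j/v_j),\qquad \Omega(q)=\sum_{j=1}^J\omega(x_j,v_j).
\]
Terms with $v_j=0$ are taken to be zero. By \eqref{eq:Finfty},
\begin{equation}\label{eq:FO}
|\cF(q)|\le C\Omega(q),\qquad \Omega(q)\le C\norm{\Pi g}^m .
\end{equation}

\begin{proposition}\label{prop:energy}
Assume \A1$(m)$ and \A2$(h,T)$, and let $\eta>0$. There are $c,C>0$ such that for all $q,p\in\R^d$,
\begin{align}
\Delta(q,p)&\le\cF(q)+\eta\Omega(q)+C(1+\norm p^2),\label{eq:up}\\
\Delta(q,p)&\ge\cF(q)-\eta\Omega(q)-C(1+\norm w^2+\norm p^m),\label{eq:low}\\
U(q_T)-U(q)&\le-c\norm g^2+C(1+\norm p^2).\label{eq:down}
\end{align}
The constants are uniform over compact sets of step sizes satisfying \A2$(h,T)$.
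\end{proposition}

The proof needs two one-dimensional estimates. First, $0\le\varphi_\delta''(x)\le m|x|^{m-2}$ for $x\neq0$. Treating the cases $|z|\le|x|/2$ and $|z|>|x|/2$ separately, we get
\begin{equation}\label{eq:holder}
|\varphi_\delta'(x+z)-\varphi_\delta'(x)|\le C|z|(|x|+|z|)^{m-2}\le C|z|^\beta .
\end{equation}
Thus $\nabla W$ and $\nabla W_0$ are $\beta$-H\"older. Since $\varphi_\delta'-\varphi_0'$ is bounded, so is $\nabla W-\nabla W_0$.

Second, let $f\in C^1(\R)$, $x,v\in\R$ and $\rho\in\R^T$. Put $z_0=x$ and $z_k=x-k^2v+\rho_k$ for $1\le k\le T$, and define
\begin{multline*}
E(f;x,v,\rho)=f(z_T)-f(z_0)-\frac12\sum_{k=0}^{T-1}\{f'(z_k)+f'(z_{k+1})\}(z_{k+1}-z_k)\\
+\frac v2\{f'(z_T)-f'(z_0)\}.
\end{multline*}
When $\rho=0$ we have $z_{k+1}-z_k=-(2k+1)v$, and \eqref{eq:Fsum} gives
\begin{equation}\label{eq:EF}
E(\varphi_0;x,v,0)=|v|^mF_{T,m}(x/v).
\end{equation}
In particular, the right-hand side is continuous and $m$-homogeneous in $(x,v)$.

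\begin{lemma}\label{lem:pert}
For every $\eta>0$ there is $C$ such that for all $x,v,\rho$ and $\delta\ge0$,
\[
|E(\varphi_\delta;x,v,\rho)-E(\varphi_0;x,v,0)|\le\eta\,\omega(x,v)+C(\delta+\norm\rho)^m .
\]
\end{lemma}
\begin{proof}
Put $e=\delta+\norm\rho$ and let $\Lambda\ge2T^2$. Suppose first that $|x|>\Lambda(|v|+e)$. The points $z_k$ lie in the interval of centre $x$ and radius $T^2|v|+\norm\rho$. On this interval, both $\varphi_\delta''$ and $\varphi_0''$ equal $m\beta|x|^{m-2}\{1+O(1/\Lambda)\}$.

The functional $E$ is linear in $f$ and is bounded by $C(|v|+\norm\rho)^2\sup|f''|$, where the supremum is over that interval. For $f(z)=z^2/2$ it equals $v(\rho_T-T^2v)/2$. Hence the left-hand side of the lemma is at most
\[
C|x|^{m-2}\{|v|\norm\rho+(v^2+\norm\rho^2)/\Lambda\}
\le C\omega(x,v)/\Lambda+C\Lambda\norm\rho^m ,
\]
with $C$ independent of $\Lambda$. We fix $\Lambda$ so that $C/\Lambda\le\eta$.

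Suppose now that $|x|\le\Lambda(|v|+e)$. Both sides of the inequality are $m$-homogeneous in $(x,v,\rho,\delta)$, so we may assume $|v|+e=1$. On the resulting compact set the left-hand side is continuous, and it vanishes when $e=0$. So there is $e_0\in(0,1/2)$ such that, for $e\le e_0$, it is at most $\eta(1+\Lambda)^{m-2}/4\le\eta\,\omega(x,v)$. For $e>e_0$ it is bounded, and hence at most $Ce^m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Let $\Theta$ be the symmetric matrix with spectrum in $[0,\pi)$ such that $\cos\Theta=\mathrm I-h^2\Sigma/2$. For $0\le k\le T$ define
\[
r_k=q_k-q+(k^2h^2/2)\Pi g,\qquad \gamma_k=\nabla W(q_k)-\nabla W(q),\qquad y_k=w+\Sigma r_k\in\sN^\perp,
\]
and set $r=\max_k\norm{r_k}$ and $D=\max_k\norm{\gamma_k}$. Then
\begin{equation}\label{eq:split}
\nabla U(q_k)=\Pi g+y_k+\gamma_k,\qquad \ps{a_j}{q_k}-b_j=x_j-k^2v_j+\ps{a_j}{r_k}.
\end{equation}
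By \eqref{eq:leap}, $r_0=0$, $r_1=hp-h^2w/2$ and $r_{k+1}-2r_k+r_{k-1}=-h^2(y_k+\gamma_k)$. Consequently $y_0=w$, $y_1=\cos(\Theta)w+h\Sigma p$ and $y_{k+1}=2\cos(\Theta)y_k-y_{k-1}-h^2\Sigma\gamma_k$. Solving these linear recursions gives
\begin{equation}\label{eq:lin}
r\le C(\norm p+\norm w+D),\qquad \norm{y_k-\cos(k\Theta)w}\le C(\norm p+D).
\end{equation}

We first bound $r$ and $D$. Let $Z=\sum_j|v_j|(|x_j|+|v_j|)^{m-2}$. By \eqref{eq:holder} and \eqref{eq:split}, $D\le C(Z+r^\beta)$. Since $\beta<1$, \eqref{eq:lin} yields
\[
D\le C(1+Z+\norm p^\beta+\norm w^\beta).
\]
The square of the $j$th term of $Z$ is $\omega(x_j,v_j)(|x_j|+|v_j|)^{m-2}$. This is an arbitrarily small multiple of $\omega(x_j,v_j)$ when $|x_j|+|v_j|$ is large, and it is bounded otherwise. As $2\beta<m<2$, for every $\eta'>0$ there is $C$ such that
\begin{equation}\label{eq:rD}
r^m+D^2\le\eta'\Omega(q)+C(1+\norm p^m+\norm w^m).
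\end{equation}

Write $g_k=\nabla U(q_k)$. We have $p_k=(q_{k+1}-q_k)/h+hg_k/2$ and $p_{k+1}=(q_{k+1}-q_k)/h-hg_{k+1}/2$. This gives the classical identity
\[
\Delta=U(q_T)-U(q)-\frac12\sum_{k=0}^{T-1}\ps{g_k+g_{k+1}}{q_{k+1}-q_k}+\frac{h^2}8(\norm{g_T}^2-\norm{g}^2).
\]
The quadratic part of $U$ cancels in the first three terms. By \eqref{eq:split},
\[
\norm{g_T}^2-\norm g^2=2\ps{\Pi g}{\gamma_T}+\norm{y_T+\gamma_T}^2-\norm w^2 .
\]
Therefore
\[
\Delta=\sum_{j=1}^JE\big(\varphi_{\delta_j};x_j,v_j,(\ps{a_j}{r_k})_{k=1}^T\big)+\frac{h^2}8\big(\norm{y_T+\gamma_T}^2-\norm w^2\big).
\]
By Lemma~\ref{lem:pert}, \eqref{eq:EF} and \eqref{eq:rD}, the sum over $j$ differs from $\cF(q)$ by at most $\eta\Omega(q)/2+C(1+\norm p^m+\norm w^m)$. Dropping $\norm{y_T+\gamma_T}^2$ proves \eqref{eq:low}.

By \A2$(h,T)$, the restriction of $\cos(T\Theta)$ to $\sN^\perp$ has norm less than $1$. So \eqref{eq:lin} gives
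\[
\norm{y_T+\gamma_T}^2-\norm w^2\le-c\norm w^2+C(\norm p^2+D^2).
\]
Since $C\norm w^m-c\norm w^2$ is bounded above, \eqref{eq:up} follows from \eqref{eq:rD}.

Finally, $p_T=p-h(g_0/2+g_1+\dots+g_{T-1}+g_T/2)$. For each nonzero eigenvalue $\theta$ of $\Theta$,
\[
\frac12+\sum_{k=1}^{T-1}\cos(k\theta)+\frac{\cos(T\theta)}2=\frac{\sin(T\theta)}{2\tan(\theta/2)}\neq0 .
\]
Hence \eqref{eq:split} and \eqref{eq:lin} give $\norm{p_T}^2\ge c\norm g^2-C(\norm p^2+D^2)$. Now $U(q_T)-U(q)=\Delta+(\norm p^2-\norm{p_T}^2)/2$. By \eqref{eq:FO}, \eqref{eq:up} and \eqref{eq:rD}, this is at most $-c\norm g^2+C(1+\norm g^m+\norm p^2)$, which proves \eqref{eq:down}.

The constants depend on $h$ only through an upper bound on $h$ and a positive lower bound on the numbers $|\sin(T\theta)|$. This gives the stated uniformity.
\end{proof}

\section{Proofs}\label{sec:proofs}

We begin with two lemmas on the kernel. The first adapts the topological argument of \cite{dms}, which does not apply directly because $\nabla U$ is not locally Lipschitz when some $\delta_j$ vanishes. See also \cite{dgksv} for perturbations of Gaussian targets.

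\begin{lemma}\label{lem:small}
Assume \A1$(m)$ and \A2$(h,T)$.
\begin{enumerate}[(i)]
\item $\Pk_{h,T}(q,\mathsf O)>0$ for every $q$ and every nonempty open set $\mathsf O$.
\item For every compact set $\sC$ there are a ball $\sB$ and $c>0$ such that $\Pk_{h,T}(q,\cdot)\ge c\Leb(\cdot\cap\sB)$ for all $q\in\sC$. The same $\sB$ and $c$ serve for all step sizes close to $h$.
\end{enumerate}
Any kernel with property (i) and the minorization in (ii) is irreducible and aperiodic, and compact sets are small for it.
\end{lemma}
\begin{proof}
Let $S_k=h\sin(k\Theta)/\sin\Theta$, which is understood to be $hk\,\mathrm I$ on $\sN$. These matrices are invertible for $1\le k\le T$. We have $q_{k+1}=2\cos(\Theta)q_k-q_{k-1}-h^2\nabla W(q_k)$. By induction, uniformly for $q\in\sC$,
\[
q_k=S_kp+e_k(q,p),\qquad \norm{e_k(q,p)}\le C(1+\norm p^\beta).
\]
Given $q'\in\R^d$, the continuous map $p\mapsto S_T^{-1}\{q'-e_T(q,p)\}$ sends the closed ball of centre $0$ and radius $C_1(1+\norm{q'})$ into itself, for a suitable constant $C_1$. By Brouwer's theorem it has a fixed point. For this momentum,
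\begin{equation}\label{eq:shoot}
q_T=q',\qquad q_k=S_kS_T^{-1}q'+O(1+\norm{q'}^\beta).
\end{equation}
Thus $p\mapsto q_T$ is continuous and onto, which proves (i).

Choose $\xi\in\R^d$ such that $\ps{a_j}{S_kS_T^{-1}\xi}\ne0$ for all $j$ and $1\le k\le T$. Let $\sB$ be the unit ball centred at $R\xi$, and let
\[
\mathsf O_q=\{p:\norm p<C_1(3+R\norm\xi),\ |\ps{a_j}{q_k}-b_j|>1\text{ for all }j\text{ and }1\le k\le T\}.
\]
For $R$ large, \eqref{eq:shoot} shows that the image of $\mathsf O_q$ under $p\mapsto q_T$ contains $\sB$, for all $q\in\sC$. On the open set $\mathsf O_q$ this map is $C^1$, and its Jacobian is bounded uniformly because $\varphi_\delta''(x)\le m$ for $|x|>1$. By the area formula,
\[
\Leb(\mathsf A\cap\sB)\le C\Leb\{p\in\mathsf O_q:q_T\in\mathsf A\}
\]
for every Borel set $\mathsf A$. The function $\min(1,e^{-\Delta})\phi$ is bounded away from zero on bounded sets, so the minorization follows. All these choices remain valid under a small change of $h$.

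For the last statement, let $\Pk$ be such a kernel and let $\sC$ be the closed unit ball. It is small and accessible. Moreover, $\inf_{q\in\sC}\Pk^{n+1}(q,\sC)\ge c\int_\sB\Pk^n(q',\sC)\dd q'>0$ for every $n\ge1$, so the period is $1$.
\end{proof}

\begin{lemma}\label{lem:drift}
Assume \A1$(m)$ and let $\sigma\in(0,1)$. Then
\[
\Pk_{h,T}V_\sigma=(1-\bar\alpha+\cR)V_\sigma,\qquad\text{where}\quad 0\le\cR\le(1-\sigma)^{-d/2}.
\]
If \A2$(h,T)$ holds and $\eta>0$, there are $c,C>0$ such that for all $q$,
\begin{gather}
\cR(q)\le C\exp\{-cU(q)^{2\beta/m}\},\label{eq:R}\\
c\exp[-\{\cF(q)+\eta\Omega(q)\}_+]\le\bar\alpha(q)\le C\exp\{-\cF(q)+\eta\Omega(q)+C\norm w^2\}.\label{eq:acc}
\end{gather}
The constants are uniform in $h$ as in Proposition~\ref{prop:energy}.
\end{lemma}
\begin{proof}
The identity holds with
\[
\cR(q)=\int e^{\sigma\{U(q_T)-U(q)\}}\min(1,e^{-\Delta})\phi(p)\dd p .
\]
Since $\min(1,e^{-\Delta})\le e^{-\sigma\Delta}$, the integrand is at most $e^{\sigma\norm p^2/2}\phi(p)$. This gives the first bound on $\cR$.

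Next take $c'>0$ small. We use the same estimate on $\{\norm p>c'\norm g\}$ and \eqref{eq:down} on its complement, and obtain $\cR(q)\le Ce^{-c\norm g^2}$. By convexity $U(q)-U(0)\le\norm g\norm q$, while $\norm q\le C\{1+U(q)\}^{1/m}$. So $\norm g\ge cU(q)^{\beta/m}$ outside a compact set, and \eqref{eq:R} follows.

The lower bound in \eqref{eq:acc} follows from \eqref{eq:up} by integrating over $\norm p\le1$. The upper bound follows from \eqref{eq:low}, because $\int e^{C\norm p^m}\phi(p)\dd p<\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:crit}}\label{sec:p-crit}

Set $\varepsilon=2-m$ and $f(t)=2t\sign(y-t^2)|y-t^2|^\beta$. By \eqref{eq:Fsum}, $F_{T,m}(y)/m$ is the error of the trapezoidal rule for $f$:
\begin{equation}\label{eq:trap}
\frac{F_{T,m}(y)}m=\sum_{k=0}^{T-1}\frac{f(k)+f(k+1)}2-\int_0^Tf=-\int_0^T\chi'f' .
\end{equation}
Here $\chi$ is the $1$-periodic function equal to $t(1-t)/2$ on $[0,1]$. For $t^2\ne y$,
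\begin{equation}\label{eq:f2}
f''(t)=-12\beta\,t\,|t^2-y|^{-\varepsilon}+8\beta\varepsilon\,t^3\sign(t^2-y)|t^2-y|^{-1-\varepsilon}.
\end{equation}
If $y\le0$ or $y\ge T^2$, this is negative on $(0,T)$, so $f$ is strictly concave there. Hence
\begin{equation}\label{eq:outside}
F_{T,m}(y)<0\qquad\text{for }y\notin(0,T^2).
\end{equation}
The next lemma describes $F_{T,m}$ on the remaining interval. Define
\[
\Psi_\varepsilon(\tau)=c_\varepsilon\sum_{n\ge1}n^{\varepsilon-2}\sin(2\pi n\tau),\qquad
c_\varepsilon=\frac{(2\pi)^\varepsilon}{\pi^2}\int_0^\infty\frac{\sin z}{z^{1+\varepsilon}}\dd z>0 .
\]
Note that $c_\varepsilon\to1/(2\pi)$ as $\varepsilon\to0$.

\begin{lemma}\label{lem:exp}
Let $\varepsilon_0\in(0,1)$. Uniformly in $\varepsilon\in(0,\varepsilon_0]$, $T\ge1$ and $\tau\in(0,T)$,
\[
\frac{F_{T,m}(\tau^2)}{m\beta T^{2\beta}}=-\frac12+2^{m}\varepsilon T^\varepsilon(\tau/T)^m\Psi_\varepsilon(\tau)-\varepsilon Q+O(\varepsilon).
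\]
Here $Q\ge0$, and for each $\eta>0$, $Q$ is uniformly bounded when $\tau\le(1-\eta)T$.
\end{lemma}
\begin{proof}
We integrate by parts in \eqref{eq:trap} outside $(\tau-z,\tau+z)$. The singular part of $f'$ is even about $\tau$ and $\chi$ is Lipschitz, so the boundary terms sum to $O(z^\beta)$ as $z\to0$. By \eqref{eq:f2}, $F_{T,m}(\tau^2)/(m\beta)=-12I_1+8\varepsilon I_2(T)$, where
\[
I_1=\int_0^T\frac{\chi(t)\,t\dd t}{|t^2-\tau^2|^{\varepsilon}},\qquad
I_2(S)=\mathrm{p.v.}\!\int_0^S\chi(t)G(t)\frac{\sign(t-\tau)}{|t-\tau|^{1+\varepsilon}}\dd t,\qquad
G(t)=\frac{t^3}{(t+\tau)^{1+\varepsilon}}.
\]
We have $\int_0^T\chi(t)t\dd t=T^2/24$, $0\le\chi\le1/8$ and $|t^2-\tau^2|\le T^2$ on $[0,T]$. Thus
\[
0\le T^{-2\beta}I_1-\frac1{24}\le\frac1{16}\int_0^1\big(|s-\tau^2/T^2|^{-\varepsilon}-1\big)\dd s\le\frac1{16}\Big(\frac{2^\varepsilon}{1-\varepsilon}-1\Big)=O(\varepsilon).
\]
The quantity $Q=8T^{-2\beta}\{I_2(2T)-I_2(T)\}$ has the stated properties. Since $G(\tau)=2^{-1-\varepsilon}\tau^m$, it remains to show that $I_2(2T)=G(\tau)\Psi_\varepsilon(\tau)+O(T^{2\beta})$.

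On $[2\tau,2T]$ the integrand is $O(t^{1-2\varepsilon})$, and it contributes $O(T^{2\beta})$. On $[0,2\tau]$ we have $|G'|\le CT^{\beta}$, so replacing $G(t)$ by $G(\tau)$ costs $O(T^{2\beta})$. What is left is
\[
G(\tau)\int_0^\tau z^{-1-\varepsilon}\{\chi(\tau+z)-\chi(\tau-z)\}\dd z .
\]
The function in braces is bounded by $z$, and it has a bounded primitive because it is periodic with mean zero. Integrating by parts on $[\max(1,\tau),\infty)$, we see that the corresponding integral over $[\tau,\infty)$ is $O(\tau^{-\varepsilon})$. Extending the range to $[0,\infty)$ therefore costs $O(T^{2\beta})$. The extended integral equals $\Psi_\varepsilon(\tau)$, by Fubini's theorem and the series
\[
\chi(t)=\frac1{12}-\sum_{n\ge1}\frac{\cos(2\pi nt)}{2\pi^2n^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
Let $1<m<m'<2$. The convolution of $|x|^{m-2}$ with $|x|^{m'-m-1}$ is finite for $x\ne0$. By scaling it is a positive multiple of $|x|^{m'-2}$; this is the composition rule for Riesz potentials. By \eqref{eq:Fint}, $F_{T,m'}$ is a positive multiple of $F_{T,m}*|x|^{m'-m-1}$. Since $F_{T,m}$ is not identically zero, $F_{T,m}\le0$ implies $F_{T,m'}<0$.

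The right-hand side of \eqref{eq:Fsum} is continuous in $(m,y)\in(1,2]\times\R$, and it equals $-T^2$ when $m=2$. With \eqref{eq:outside}, this shows that $F_{T,m}<0$ for $m$ close to $2$. So $m_T=\inf\{m\in(1,2):F_{T,m}\le0\}$ has the required properties.

\medskip\noindent(i) Since $K<0$ on $(0,1)$, we have $m_1=1$. By \eqref{eq:Fsum}, $F_{2,m}(3/2)\to1$ as $m\to1$, so $m_2>1$. By continuity in $m$ and \eqref{eq:outside}, it remains to show that $F_{2,3/2}<0$ on $[0,4]$, and that $F_{T,3/2}$ takes a positive value for each $T\ge3$.

For $y\in[0,4]$,
\[
F_{2,3/2}(y)=(1-y)\sqrt{4-y}-y^{3/2}+3\sign(y-1)\sqrt{|y-1|}.
\]
On $[0,1]$ this is at most $-\sqrt{1-y}-y^{3/2}<0$. For $y=1+z^2$ with $z\ge0$, it equals $3z-z^2\sqrt{3-z^2}-(1+z^2)^{3/2}$. If $z^2\le2$, this is at most $3z-1-5z^2/2<0$. If $z^2\ge2$, it is negative because $(1+z^2)^{3/2}>3z$.

For $T=3$, we have $F_{3,3/2}(9/2)=3(2\sqrt7-5)/(2\sqrt2)>0$.

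For $T\ge4$, put $k=T-1$, $l=2k+1$, $z=\sqrt{l/10}$ and $y=k^2+z^2$. Then $T^2-y=9z^2$, and the trapezoidal error of $f$ on $[k,T]$ is
\[
kz-3(k+1)z+\tfrac{52}3z^3=z(11l/15-2).
\]
On $[0,k]$, $f(t)=2t\sqrt{y-t^2}$. Its Taylor coefficients of degree at least $2$ are nonpositive, so $f^{(4)}\le0$. On $[0,1]$ we have $\chi-1/12=-\{t^2(1-t)^2/24\}''$. Two integrations by parts on each unit interval then show that the trapezoidal error on $[0,k]$ satisfies
\[
\int_0^k\chi f''\ge\frac{f'(k)-f'(0)}{12}=\frac z6-\frac{k^2}{6z}-\frac{\sqrt y}6 .
\]
Using $k=(l-1)/2$ and $\sqrt y\le l/2$, we obtain
\[
\frac23F_{T,3/2}(y)\ge zl\Big(\frac{19}{60}-\frac1l-\frac5{12l^2}-\frac1{12}\sqrt{\frac{10}l}\Big).
\]
The bracket increases with $l$, and it exceeds $0.06$ at $l=7$.

\medskip\noindent(ii) Fix $\lambda>0$ and let $\varepsilon=\varepsilon(T)$ solve $\varepsilon T^\varepsilon=\lambda$. Then $\varepsilon\to0$ as $T\to\infty$. Hence $\Psi_\varepsilon$ converges uniformly to $(2\pi)^{-1}\sum_nn^{-2}\sin(2\pi n\tau)$. This limit has derivative $-\log|2\sin(\pi\tau)|$, so its maximum is $\mathrm G/(2\pi)$, attained on $1/6+\mathbb Z$. Lemma~\ref{lem:exp} with $m=2-\varepsilon$ gives
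\[
\lim_{T\to\infty}\ \sup_{0<\tau<T}\frac{F_{T,m}(\tau^2)}{m\beta T^{2\beta}}=-\frac12+\frac{2\lambda\mathrm G}\pi .
\]
For the upper bound we use $Q\ge0$. For the lower bound we take the largest $\tau\in1/6+\mathbb Z$ below $(1-\eta)T$ and then let $\eta\to0$.

In view of \eqref{eq:outside}, for large $T$ we get $2-m_T\ge\varepsilon(T)$ if $\lambda<\pi/(4\mathrm G)$, and $2-m_T\le\varepsilon(T)$ if $\lambda>\pi/(4\mathrm G)$. The limit follows because $\varepsilon\mapsto\varepsilon T^\varepsilon$ is increasing. Taking logarithms gives the equivalent of $2-m_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:geo}}\label{sec:p-geo}

We first show that
\begin{equation}\label{eq:neg}
\cF\le-c\,\Omega+C .
\end{equation}
In case (a), $F_{T,m}$ is continuous and negative. By \eqref{eq:Finfty}, $F_{T,m}(y)\le-c(1+|y|)^{m-2}$ for all $y$, which gives \eqref{eq:neg}.

In case (b) with $\Sigma$ invertible, $\cF=\Omega=0$. Suppose instead that $\Sigma=0$. Since $\Gamma=0$, the $\beta$-H\"older function $\ps{a_j}{\nabla W_0}$ vanishes on $a_j^\perp$. As $\nabla W-\nabla W_0$ is bounded, we get $|v_j|\le C(1+|x_j|^\beta)$. So either $(x_j,v_j)$ lies in a fixed bounded set, or $|x_j|\ge T^2|v_j|$. In the second case, \eqref{eq:Finfty} and \eqref{eq:outside} show that the $j$th term of $\cF$ is at most $-c\,\omega(x_j,v_j)$. This proves \eqref{eq:neg}.

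Taking $\eta=c$ in \eqref{eq:acc} gives $\inf\bar\alpha>0$. By Lemma~\ref{lem:drift}, there are $\lambda<1$, $b<\infty$ and a compact set $\sC$ such that
\[
\Pk_{h,T}V_\sigma\le\lambda V_\sigma+b\mathbf 1_\sC .
\]
By Lemma~\ref{lem:small}, the kernel is irreducible and aperiodic, and $\sC$ is small. These properties imply $V_\sigma$-uniform geometric ergodicity \cite[Theorem~16.0.1]{mt}.\qed

\subsection{Proof of Theorem~\ref{th:rate}}\label{sec:p-rate}

We first construct the traps.

\begin{lemma}\label{lem:trap}
Assume \A1$(m)$, \A3 and $\Gamma>0$. Let $h>0$ and $y\in\R$. There are unit balls $\sB_R$, $R\ge1$, which leave every compact set as $R\to\infty$ and satisfy
\[
\log\pi(\sB_R)=-\{1+o(1)\}R^m .
\]
Moreover, for every $T$ such that \A2$(h,T)$ holds,
\[
\sup_{\sB_R}\log\bar\alpha\le-\{(h^2/2)^m\,\Gamma F_{T,m}(y)+o(1)\}R^{m\beta}.
\]
\end{lemma}
\begin{proof}
Let $\xi$ attain the maximum defining $\Gamma$. Put $g_*=\nabla W_0(\xi)$ and $\nu_j=(h^2/2)\ps{a_j}{\Pi g_*}$. Let $\zeta\in\sN^\perp$ solve $\Sigma\zeta=-(\mathrm I-\Pi)g_*$.

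Let $\mathsf S=\operatorname{span}\{a_j:j\in I(\xi)\}$. The orthogonal projection $\sN\to\mathsf S$ is the adjoint of $\Pi:\mathsf S\to\sN$, so it is onto by \A3. Choose $z\in\sN$ with the same projection on $\mathsf S$ as $y(h^2/2)\Pi g_*-\zeta$. Then
\begin{equation}\label{eq:aim}
\ps{a_j}{z+\zeta}=y\nu_j\qquad\text{for all }j\in I(\xi).
\end{equation}
Set $\xi_R=R\xi+R^\beta z\in\sN$, and let $e_R$ minimize $U(\xi_R+\cdot)$ on $\sN^\perp$. Let $\sB_R$ be the unit ball centred at $\xi_R+e_R$.

We have $\ps{\Sigma e_R}{e_R}\le2U(\xi_R)=O(R^m)$, so $e_R=o(R)$. Hence $\nabla W=R^\beta\{g_*+o(1)\}$ uniformly on $\sB_R$. At the centre of the ball $w=0$, that is, $\Sigma e_R=-(\mathrm I-\Pi)\nabla W(\xi_R+e_R)$. It follows that $e_R=R^\beta\{\zeta+o(1)\}$. Since $2\beta<m$ and $\nabla U$ is uniformly continuous, we have uniformly on $\sB_R$
\[
U=\{1+o(1)\}R^m,\qquad \norm w\le C,\qquad v_j=R^\beta\{\nu_j+o(1)\},\qquad\Omega=O(R^{m\beta}).
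\]
This gives the estimate of $\pi(\sB_R)$.

For $j\in I(\xi)$, \eqref{eq:aim} gives $x_j=R^\beta\{y\nu_j+o(1)\}$. By continuity and homogeneity, the $j$th term of $\cF$ is $\{|\nu_j|^mF_{T,m}(y)+o(1)\}R^{m\beta}$. For $j\notin I(\xi)$ we have $|x_j|\ge cR$, so the $j$th term is $O(R^{3m-4})=o(R^{m\beta})$. Since $\sum_{j\in I(\xi)}|\nu_j|^m=(h^2/2)^m\Gamma$, the result follows from \eqref{eq:acc}, in which $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Write $\Pk=\Pk_{h,T}$.

\medskip\noindent\emph{Lower bound.} The argument is a quantitative form of the holding probability criterion of \cite{rt-bio}. Apply Lemma~\ref{lem:trap} with $y$ a maximizer of $F_{T,m}$. Fix $\eta>0$, define $R_n$ by $\kappa R_n^{m\beta}=(1+2\eta)\log n$, and put $\mathsf D_n=\sB_{R_n}$. For large $n$, we have $\bar\alpha\le n^{-1-\eta}$ on $\mathsf D_n$.

At any given step, the stationary chain enters $\mathsf D_n$ with the same probability as it leaves it. This probability is at most $n^{-1-\eta}\pi(\mathsf D_n)$. Summing over $n$ steps gives
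\[
\int_{\mathsf D_n^{\mathrm c}}\Pk^n(q,\mathsf D_n)\,\pi(\mathrm dq)\le n^{-\eta}\pi(\mathsf D_n).
\]
By Markov's inequality, the set of $q\notin\mathsf D_n$ with $\Pk^n(q,\mathsf D_n)>\pi(\mathsf D_n)/2$ has $\pi$-measure at most $2n^{-\eta}$. We apply the Borel--Cantelli lemma along $n=2^i$. For almost every $q$ and all large $n$ of this form,
\[
\tv{\Pk^n(q,\cdot)-\pi}\ge\frac{\pi(\mathsf D_n)}2=\exp\Big[-\{1+o(1)\}\Big(\frac{(1+2\eta)\log n}\kappa\Big)^{1/\beta}\Big].
\]
The left-hand side is non-increasing in $n$, so the exponential lower bound extends to all large $n$. Letting $\eta\to0$ along a sequence gives the lower bound of the theorem.

\medskip\noindent\emph{Upper bound.} We claim that
\begin{equation}\label{eq:limsup}
\limsup_{\norm q\to\infty}\cF(q)/U(q)^\beta\le\kappa .
\end{equation}
Let $q\to\infty$ along a sequence and put $R=U(q)^{1/m}$. Passing to a subsequence, we may assume $q/R\to\xi$. From $\ps{\Sigma q}q\le2R^m$ and $W(q)\le R^m$, we get $\xi\in\sN$ and $W_0(\xi)\le1$. Moreover $v_j/R^\beta\to(h^2/2)\ps{a_j}{\Pi\nabla W_0(\xi)}$.

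If $j\notin I(\xi)$, then eventually $|x_j|\ge T^2|v_j|$, and the $j$th term of $\cF$ is nonpositive by \eqref{eq:outside}. Each other term is at most $|v_j|^m\max F_{T,m}$. By homogeneity,
\[
\sum_{j\in I(\xi)}|\ps{a_j}{\Pi\nabla W_0(\xi)}|^m\le\Gamma\,W_0(\xi)^\beta\le\Gamma .
\]
This proves \eqref{eq:limsup}.

By \eqref{eq:FO}, $\Omega\le C\norm{\nabla W}^m\le C(1+U^\beta)$. Hence, for any $\kappa'>\kappa$, \eqref{eq:acc} and \eqref{eq:limsup} give $\bar\alpha\ge\exp(-\kappa'U^\beta)$ outside a compact set. Since $2\beta/m>\beta$, \eqref{eq:R} gives $\cR\le\bar\alpha/2$ outside a larger compact set. Put $\kappa''=\kappa'\sigma^{-\beta}$ and
\[
\psi(t)=\tfrac14(t+t_0)\exp[-\kappa''\{\log(t+t_0)\}^\beta],\qquad t\ge1 .
\]
For $t_0$ large, $\psi$ is increasing and concave, and $\psi'\to0$. By Lemma~\ref{lem:drift}, there are a compact set $\sC$ and $b<\infty$ such that
\[
\Pk V_\sigma+\psi\circ V_\sigma\le V_\sigma+b\mathbf 1_\sC .
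\]
We now use \cite[Proposition~2.5]{dfms}. It states that if an irreducible aperiodic kernel satisfies this inequality, with $\sC$ small and $\psi$ positive, concave, non-decreasing and differentiable with $\psi'\to0$, then for every $q$ at which the drift function is finite,
\[
\psi\big(H_\psi^{-1}(n)\big)\,\tv{\Pk^n(q,\cdot)-\pi}\to0,\qquad\text{where}\quad H_\psi(t)=\int_1^t\frac{\mathrm ds}{\psi(s)} .
\]
Here $\log H_\psi(t)\sim\kappa''(\log t)^\beta$ and $\log\psi(t)\sim\log t$. Therefore $\log\psi(H_\psi^{-1}(n))\sim(\log n/\kappa'')^{1/\beta}$. We conclude by letting $\kappa'\to\kappa$ and $\sigma\to1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}\label{sec:p-ex}

(a) For almost every $X$, any $L$ columns are linearly independent. Translating by a solution of $Xq=Y$ gives \A1$(m)$, with $\Sigma=X^{\mathrm T}X$ and $(a_j)$ the canonical basis. A nonzero $\xi\in\sN=\ker X$ has at least $L+1$ nonzero coordinates. An element $X^{\mathrm T}u$ of $\sN^\perp$ which vanishes at these coordinates is zero. This is \A3.

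Let $\xi$ be a nonzero element of $\sN$ supported on the first $L+1$ coordinates. It is unique up to a scalar, and $d\in I(\xi)$. The vector $g_*=\nabla W_0(\xi)$ has the same support. So $Xg_*=0$ would force $g_*$ to be proportional to $\xi$, that is, $|\xi_1|=\dots=|\xi_{L+1}|$. This happens only for a null set of matrices, which we discard.

Write $X=(X',X_d)$, where $X_d$ is the last column. By the Sherman--Morrison formula,
\[
\ps{a_d}{\Pi g_*}=-X_d^{\mathrm T}(XX^{\mathrm T})^{-1}Xg_*
=-\frac{X_d^{\mathrm T}(X'X'^{\mathrm T})^{-1}Xg_*}{1+X_d^{\mathrm T}(X'X'^{\mathrm T})^{-1}X_d}.
\]
The nonzero vector $Xg_*$ does not depend on $X_d$. So this quantity vanishes only when $X_d$ lies in a hyperplane determined by $X'$. Fubini's theorem gives the result.

\medskip\noindent(b) Fix $a_1\ne0$, $a_3,\dots,a_J$ and a nonzero $\xi\in a_1^\perp$. For almost every unit vector $u$, we have $\ps{a_1}u\ps u\xi\ne0$. For $a_2=\lambda u$ with $\lambda>0$, the quantity $\ps{a_1}{\nabla W_0(\xi)}$ then has the form $c_0+c_1\lambda^m$ with $c_1\ne0$. It vanishes for at most one $\lambda$, and Fubini's theorem applies again.

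\medskip\noindent(c) If the basis is orthogonal, then $\ps{a_j}{\nabla W_0(\xi)}=\norm{a_j}^2\varphi_0'(\ps{a_j}\xi)$, so $\Gamma=0$. Conversely, let $\xi$ satisfy $\ps{a_k}\xi=1$ and $\ps{a_j}\xi=0$ for $j\ne k$. Then $W_0(\xi)=1$ and $\nabla W_0(\xi)=ma_k$. Hence $\Gamma\ge|m\ps{a_j}{a_k}|^m$ for all $j\ne k$.\qed

\subsection{Proof of Theorem~\ref{th:rand}}\label{sec:p-rand}

(a) Let $\tau=\lfloor T/2\rfloor+1/4$. The series defining $\Psi_\varepsilon(\tau)=\Psi_\varepsilon(1/4)$ is alternating with decreasing terms, so its sum is positive. Lemma~\ref{lem:exp} with $\varepsilon=2-m$ fixed shows that $F_{k,m}(\tau^2)>0$ for all $k\in\{T,\dots,2T\}$, provided $T\ge T_0(m)$.

The balls given by Lemma~\ref{lem:trap} for $y=\tau^2$ do not depend on $k$. On $\sB_R$, any convex combination of the kernels therefore moves with probability at most $\exp(-cR^{m\beta})$, for $R$ large. The proof of the lower bound in Theorem~\ref{th:rate} applies unchanged. For almost every starting point, the distance to $\pi$ is eventually at least $\exp\{-C(\log n)^{1/\beta}\}$.

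\medskip\noindent(b) Let $\mu$ be the symmetric triangular density on $[1/h_+,1/h_-]$, with mode $r_0$. Let $\nu$ be the law of $h$ when $1/h$ has density $\mu$. We first show that, for $T$ large enough,
\begin{equation}\label{eq:avg}
\overline F(y):=\int h^{2m}F_{T,m}(y/h^2)\,\nu(\mathrm dh)\le-c(1+|y|)^{m-2}\qquad\text{for all }y\in\R .
\end{equation}
By scaling, the set of $T$ for which such a bound holds depends only on $m$ and $h_+/h_-$.

Put $K_T=K\mathbf 1_{[0,T^2)}$ and $\chi_T=\chi\mathbf 1_{[0,T]}$. By \eqref{eq:Fint},
\[
\overline F(y)=m\beta\int_0^\infty\overline K(s)|y-s|^{m-2}\dd s,\qquad \overline K(s)=\int r^{-2}K_T(sr^2)\mu(r)\dd r .
\]
The function $\chi_T$ is Lipschitz, and $K_T(t^2)=2t\chi_T'(t)-2\chi_T(t)$ for almost every $t>0$. Hence $r^{-2}K_T(t^2r^2)=2\partial_r\{\chi_T(tr)/r\}$, and
\[
\overline K(t^2)=-2\int\chi_T(tr)\frac{\mu'(r)}r\dd r .
\]
In particular $|\overline K|\le C$, independently of $T$. If $t\ge T/r_0$, only the increasing part of $\mu$ contributes, so $\overline K(t^2)\le0$. If $t\le T/r_0$, the truncation affects only the decreasing part of $\mu$, so
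\[
\overline K(t^2)\le-2\int\chi(tr)\frac{\mu'(r)}r\dd r .
\]
Since $\chi$ is periodic with mean $1/12$, the right-hand side tends to $-\frac16\int\mu(r)r^{-2}\dd r<0$ as $t\to\infty$. So there are $t_0$ and $c$, independent of $T$, such that $\overline K\le-c$ on $[t_0^2,T^2/r_0^2]$. For large $T$, we obtain
\[
\overline F(y)\le C(1+|y|)^{m-2}-cT^2(T^2+|y|)^{m-2}\le(C-cT^{2\beta})(1+|y|)^{m-2},
\]
which proves \eqref{eq:avg}.

Fix such a $T$, and indicate the dependence on the step size by a subscript. Applying \eqref{eq:avg} to each term of $\cF_h$ gives
\[
\int\cF_h(q)\,\nu(\mathrm dh)\le-c\,\Omega_1(q).
\]
Also $|\cF_h|+\Omega_h\le C\Omega_1$ for $h\in[h_-,h_+]$. Hence the set
\[
\mathsf H_q=\{h\in[h_-,h_+]:\cF_h(q)\le-c\,\Omega_1(q)/2\}
\]
has $\nu$-measure at least $c/(2C)$. As $\nu$ has a bounded density, $\Leb(\mathsf H_q)\ge c'$ for some $c'>0$ independent of $q$.

Only finitely many $h\in[h_-,h_+]$ violate \A2$(h,T)$. Choose a compact set $\mathsf H\subset[h_-,h_+]$ which avoids them and whose complement in $[h_-,h_+]$ has measure at most $c'/2$. By \eqref{eq:acc} with $\eta=c/(2C)$, $\bar\alpha_h(q)$ is bounded away from zero, uniformly in $q$ and $h\in\mathsf H_q\cap\mathsf H$. Thus
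\[
\inf_q\int_{h_-}^{h_+}\bar\alpha_h(q)\dd h>0 .
\]
By Lemma~\ref{lem:drift} and dominated convergence, $\int_{h_-}^{h_+}\cR_h(q)\dd h\to0$ as $\norm q\to\infty$. So $\overline\Pk V_\sigma\le\lambda V_\sigma+b\mathbf 1_\sC$ for some $\lambda<1$, $b<\infty$ and compact set $\sC$. The kernel $\overline\Pk$ inherits property (i) and the minorization in (ii) of Lemma~\ref{lem:small}. We conclude as in Section~\ref{sec:p-geo}.\qed

\end{document}
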